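\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\| #1 \|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\hz}{\hat z}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A short convergence proof for the primal-dual algorithm with linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of the convergence theorem of Malitsky and
Pock for their primal-dual algorithm with linesearch. The proof rests on one
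observation: the linesearch forces the maximum in the dual proximal step to
lie below the minimum in the next primal step. The original theorem obtains
convergence of the whole sequence when the primal function is continuous on
its domain and the step sizes are bounded. Our proof does not use the first
assumption, and a few more lines remove the second. Thus the unmodified
algorithm converges whenever a saddle point exists.
\end{abstract}

\bigskip

In this work we simplify the analysis of the primal-dual algorithm with
linesearch (PDAL) of Malitsky and Pock \cite{MP}. This is a version of the
Chambolle--Pock method \cite{CP} that does not need the norm of the linear
operator $K$ and whose steps $\tau_k$ may both grow and shrink. The main
result about it, Theorem~1 in the arXiv version of \cite{MP}, says that the
iterates are bounded, that their cluster points are saddle points, and that
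they converge if, in addition, the primal function $g$ is continuous on its
domain and $(\tau_k)$ is bounded.

For fixed steps there are very short proofs, which regard the method as a
proximal point algorithm in a suitable metric \cite{HY,LY}. They do not cover
PDAL, where that metric would change with $k$ and could be indefinite. The
proof in \cite{MP} is instead a direct computation with four variational
inequalities. The closest later analysis we know, by Atenas, Dao, and Tam
\cite{ADT}, follows the same computation. It dispenses with the continuity of
$g$, but for a modified method whose steps are capped and must grow more
slowly. For the original growth rule their argument gives only subsequential
convergence unless continuity is assumed \cite[Remark~3.5(iii)]{ADT}.

We work with the \emph{optimal values} of the two proximal subproblems. The
dual step maximizes a strongly concave function $\Psi$, and the next primal
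step minimizes a strongly convex function $\Phi$. A single subgradient
compares both $\max\Psi$ and $\min\Phi$ with the same number, and the
linesearch test then gives $\max\Psi\le\min\Phi$, with a margin. Evaluating
$\Phi-\Psi$ at a saddle point yields the energy inequality of \cite{MP}.

To pass from this inequality to convergence, we keep a nonnegative term that
is discarded in the proof of \cite[Theorem~1]{MP}. Either its coefficient
stays away from zero along a subsequence, or the steps grow geometrically.
This alternative is due to Latafat, Themelis, Stella, and Patrinos
\cite[proof of Theorem~2.3]{LTSP}, who used it to find an optimal cluster
point of an adaptive proximal gradient method; the modified rule of
\cite{ADT} exploits the same term. For PDAL the first case gives convergence
at once and contains the theorem of \cite{MP}. The second case, which that
theorem excludes, can be settled by using the linesearch test once more.

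Section~\ref{sec:prelim} fixes the notation and lists the three textbook
facts on which we rely. Section~\ref{sec:linesearch} states the algorithm,
proves the convergence theorem, and recovers the ergodic rate.
Section~\ref{sec:unbounded} removes the upper bound on the steps.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ and $Y$ are finite-dimensional real inner product spaces, and
the problem is
\begin{equation}\label{saddle}
  \min_{x\in X}\max_{y\in Y}\ \cL(x,y):=g(x)+\lr{Kx,y}-f^*(y).
\end{equation}
The standing assumptions are those of \cite{MP}:
\begin{itemize}
  \item $K\colon X\to Y$ is linear, with adjoint $K^*$;
  \item $g$ and $f^*$ take values in $(-\infty,+\infty]$ and are proper,
  convex, and lower semicontinuous (l.s.c.);
  \item there is a saddle point, that is, a pair $\hz=(\hx,\hy)$ with
  \begin{equation}\label{kkt}
    -K^*\hy\in\partial g(\hx),\qquad K\hx\in\partial f^*(\hy).
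  \end{equation}
\end{itemize}
Condition \eqref{kkt} says that $\hx$ minimizes $\cL(\cdot,\hy)$ and $\hy$
maximizes $\cL(\hx,\cdot)$. Hence each saddle point defines two nonnegative
convex functions
\[
  P(x)=\cL(x,\hy)-\cL(\hx,\hy),\qquad D(y)=\cL(\hx,\hy)-\cL(\hx,y).
\]

Let $h$ be proper, convex, and l.s.c., and write $\prox_h v$ for the minimizer
of $h+\frac12\n{\cdot-v}^2$. The following facts are standard; see, e.g.,
\cite{BC}.
\begin{description}
  \item[(a)] $u=\prox_h v$ if and only if $v-u\in\partial h(u)$.
  \item[(b)] If $c>0$ and $u$ minimizes $F=h+c\n{\cdot-v}^2$, then
  $F(w)\ge F(u)+c\n{w-u}^2$ for all $w$.
  \item[(c)] The graph of $\partial h$ is closed.
\end{description}
Here (b) is the subgradient inequality for $2c(v-u)\in\partial h(u)$,
rewritten in terms of $F$.

\section{Linesearch}\label{sec:linesearch}

Algorithm~\ref{alg} is the method of \cite{MP}, without any change.

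\begin{algorithm}[!ht]
\caption{\textit{PDAL (Malitsky and Pock)}}\label{alg}
\textbf{Input:} $x^0\in X$, $y^1\in Y$, $\tau_0,\beta>0$,
$\mu,\delta\in(0,1)$, and $\theta_0=1$.

\textbf{For} $k=1,2,\dots$
\begin{enumerate}
  \item Put $x^k=\prox_{\tau_{k-1}g}(x^{k-1}-\tau_{k-1}K^*y^k)$.
  \item Pick a trial step
  $\tau_k\in[\tau_{k-1},\tau_{k-1}\sqrt{1+\theta_{k-1}}]$.
  \item Put
  \[
    \theta_k=\frac{\tau_k}{\tau_{k-1}},\quad
    \bar x^k=x^k+\theta_k(x^k-x^{k-1}),\quad
    y^{k+1}=\prox_{\beta\tau_kf^*}(y^k+\beta\tau_kK\bar x^k).
  \]
  \item Accept these values if
  \begin{equation}\label{test}
    \sqrt\beta\,\tau_k\n{K^*(y^{k+1}-y^k)}\le\delta\n{y^{k+1}-y^k}.
  \end{equation}
  If not, replace $\tau_k$ by $\mu\tau_k$ and return to step 3.
\end{enumerate}
\end{algorithm}

From now on all symbols denote accepted values. We write $z^k=(x^k,y^k)$,
$\n{(x,y)}_\beta^2=\n{x}^2+\frac1\beta\n{y}^2$, and
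\[
  d^k=\theta_k(x^k-x^{k-1}),\qquad
  e^k=\tau_kK^*(y^{k+1}-y^k),\qquad
  \lambda_k=\frac{\theta_k^2}{1+\theta_{k-1}}.
\]
Step 2 guarantees $\lambda_k\le1$. By (a), steps 1 and 3 mean that
\begin{equation}\label{incl}
  -K^*y^k-\frac{d^k}{\tau_k}\in\partial g(x^k),\qquad
  K(x^k+d^k)-\frac{y^{k+1}-y^k}{\beta\tau_k}\in\partial f^*(y^{k+1}).
\end{equation}

We need two elementary properties of the steps. The first is from \cite{MP},
and the second is the alternative of \cite{LTSP} with explicit constants.

\begin{lemma}\label{lem:steps} $ $
\begin{description}
  \item[(i)] Every linesearch is finite, and $\inf_k\tau_k>0$.
  \item[(ii)] Either $\lambda_k<\frac45$ for infinitely many $k$, or
  $\tau_k\ge\frac65\tau_{k-1}$ for all large $k$.
\end{description}
\end{lemma}

\begin{proof}
(i) Fix $t>0$ with $\sqrt\beta\,t\n{K}\le\delta$. Every trial step not
exceeding $t$ passes \eqref{test}, so the loop is finite. The accepted step is
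either the first trial or $\mu$ times a rejected one, whence
$\tau_k\ge\min\{\tau_{k-1},\mu t\}$. By induction,
$\tau_k\ge\min\{\tau_0,\mu t\}$.

(ii) If $\lambda_{k-1},\lambda_k\ge\frac45$, then
$\theta_{k-1}\ge\sqrt{\lambda_{k-1}}\ge\frac45$ and
$\theta_k^2\ge\frac45(1+\frac45)=(\frac65)^2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
The iterates $(z^k)$ of PDAL are bounded, and each of their cluster points is
a saddle point of \eqref{saddle}. If $\sup_k\tau_k<\infty$, then $(z^k)$
converges to a saddle point.
\end{theorem}

This is \cite[Theorem~1]{MP} without the hypothesis that $g|_{\dom g}$ is
continuous.

\begin{proof}
\emph{The two subproblems.} Let $k\ge2$, so that $x^{k-1},x^k\in\dom g$. For
$x\in X$ and $y\in\dom f^*$ put
\begin{align*}
  \Phi(x)&=2\tau_k\,\cL(x,y^{k+1})+\n{x-x^k}^2,\\
  \Psi(y)&=2\tau_k\bigl[(1+\theta_k)\cL(x^k,y)-\theta_k\cL(x^{k-1},y)\bigr]
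           -\tfrac1\beta\n{y-y^k}^2.
\end{align*}
The square bracket equals $\lr{K\bar x^k,y}-f^*(y)$ plus a constant. So, by
the definition of the iterates, $x^{k+1}$ minimizes $\Phi$ and $y^{k+1}$
maximizes $\Psi$.

By \eqref{incl}, the convex function $h=\tau_k\cL(\cdot,y^{k+1})$ has the
subgradient $p=e^k-d^k$ at $x^k$. Therefore
\begin{align*}
  \min\Phi&\ge\min_x\bigl\{2h(x^k)+2\lr{p,x-x^k}+\n{x-x^k}^2\bigr\}
           =2h(x^k)-\n{p}^2,\\
  \max\Psi&=2h(x^k)+2\theta_k\bigl(h(x^k)-h(x^{k-1})\bigr)
            -\tfrac1\beta\n{y^{k+1}-y^k}^2\\
          &\le2h(x^k)+2\lr{p,d^k}-\tfrac1\beta\n{y^{k+1}-y^k}^2.
\end{align*}
We have $\n{p}^2+2\lr{p,d^k}=\n{e^k}^2-\n{d^k}^2$, and \eqref{test} says that
$\n{e^k}^2\le\frac{\delta^2}{\beta}\n{y^{k+1}-y^k}^2$. Hence
\begin{equation}\label{key}
  \min\Phi-\max\Psi\ \ge\
  r_k:=\n{d^k}^2+\tfrac{1-\delta^2}{\beta}\n{y^{k+1}-y^k}^2.
\end{equation}

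\emph{The energy.} Let $\hz$ be any saddle point. Fact (b), applied to $\Phi$
and $-\Psi$, turns \eqref{key} into
$\Phi(\hx)-\Psi(\hy)\ge\n{z^{k+1}-\hz}_\beta^2+r_k$. Written out, this is
\begin{equation}\label{onestep}
  \n{z^k-\hz}_\beta^2
  -2\tau_k\bigl[(1+\theta_k)P(x^k)-\theta_kP(x^{k-1})+D(y^{k+1})\bigr]
  \ge\n{z^{k+1}-\hz}_\beta^2+r_k.
\end{equation}
Put $b_k=2\tau_{k-1}(1+\theta_{k-1})P(x^{k-1})\ge0$ and
$E_k=\n{z^k-\hz}_\beta^2+b_k$. Since $D\ge0$ and
$2\tau_k\theta_kP(x^{k-1})=\lambda_kb_k$, we get
\[
  E_{k+1}+r_k+(1-\lambda_k)b_k\le E_k\qquad(k\ge2).
\]
Thus $(E_k)$ is nonincreasing, $(z^k)$ is bounded, and
\begin{equation}\label{limits}
  d^k\to0,\qquad y^{k+1}-y^k\to0,\qquad(1-\lambda_k)b_k\to0.
\end{equation}

\emph{The limit.} By \eqref{limits}, Lemma~\ref{lem:steps}(i), and (c), the
inclusions \eqref{incl} become \eqref{kkt} in the limit along any convergent
subsequence of $(z^k)$. So every cluster point is a saddle point.

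If $(\tau_k)$ is bounded, then $\lambda_k<\frac45$ infinitely often by
Lemma~\ref{lem:steps}(ii). Among these indices choose $k_i\to\infty$ such that
$(z^{k_i})$ converges, and take its limit as $\hz$. Then $b_{k_i}\to0$ by
\eqref{limits}, so $E_{k_i}\to0$. By monotonicity $E_k\to0$, and hence
$z^k\to\hz$.
\end{proof}

\begin{remark}
Inequality \eqref{onestep}, the energy $E_k$, and the passage to cluster
points are those of \cite{MP}, and convexity is used between the same pairs of
points. There, \eqref{onestep} takes a dozen numbered formulas: four
variational inequalities are combined with an auxiliary bilinear identity,
regrouped into gaps, expanded by three cosine rules, and estimated by the
Cauchy--Schwarz and Young inequalities. The saving here is that the one
estimate specific to PDAL, namely \eqref{key}, is proved without reference to
the saddle point or to $x^{k+1}$. The coupling terms stay inside $\cL$ and
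never have to be rearranged. Bounding a proximal subproblem by a subgradient
at its center is a familiar device in incremental and stochastic proximal
methods \cite{Be,AD}; related estimates appear in the analysis of adaptive
gradient methods \cite{MM}.
\end{remark}

The $O(1/N)$ rate follows from \eqref{onestep} by the averaging argument of
\cite[Theorem~2]{MP}, which we include for completeness.

\begin{theorem}[ergodic convergence]\label{th:ergodic}
Let $x^0\in\dom g$, $s_N=\sum_{k=1}^N\tau_k$, and
\[
  X^N=\frac{\tau_1\theta_1x^0+\sum_{k=1}^N\tau_k\bar x^k}{\tau_1\theta_1+s_N},
  \qquad Y^N=\frac1{s_N}\sum_{k=1}^N\tau_ky^{k+1}.
\]
Then for every saddle point $\hz$,
\[
  P(X^N)+D(Y^N)\le\frac1{s_N}
  \Bigl(\tfrac12\n{z^1-\hz}_\beta^2+\tau_1\theta_1P(x^0)\Bigr).
\]
\end{theorem}

\begin{proof}
As $x^0\in\dom g$, the proof of \eqref{onestep} also applies to $k=1$. Summing
over $k=1,\dots,N$ gives
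\[
  \sum_{k=1}^Nc_kP(x^k)+\sum_{k=1}^N\tau_kD(y^{k+1})
  \le\tfrac12\n{z^1-\hz}_\beta^2+\tau_1\theta_1P(x^0),
\]
where $c_N=\tau_N(1+\theta_N)$ and
$c_k=\tau_k(1+\theta_k)-\tau_{k+1}\theta_{k+1}$ for $k<N$. These weights are
nonnegative because $\lambda_{k+1}\le1$. They satisfy
$\sum_kc_k=\tau_1\theta_1+s_N$ and $\sum_kc_kx^k=(\tau_1\theta_1+s_N)X^N$. By
Jensen's inequality and $P\ge0$, the left-hand side is at least
$s_N(P(X^N)+D(Y^N))$.
\end{proof}

\section{Unbounded steps}\label{sec:unbounded}

The steps of PDAL need not be bounded. For example, if $f^*$ is the indicator
function of a point, then every trial step is accepted from $k=2$ on. The next
result goes beyond \cite{MP} and shows that no cap is needed.

\begin{theorem}\label{th:full}
For every admissible choice of trial steps, the iterates of PDAL converge to a
saddle point of \eqref{saddle}.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:main} gives convergence whenever
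$\lambda_k<\frac45$ infinitely often. By Lemma~\ref{lem:steps}(ii) we may
therefore assume that $\tau_k\ge\frac65\tau_{k-1}$ for all large $k$. Take as
$\hz$ the limit of a convergent subsequence $(z^{k_i})$. It again suffices to
show that $b_{k_i}\to0$.

For large $k$ and all $n>k$,
\[
  \tau_k\n{K^*(y^n-y^k)}\le\sum_{j=k}^{n-1}\frac{\tau_k}{\tau_j}\n{e^j}
  \le6\sup_{j\ge k}\n{e^j}.
\]
Letting $n=k_i\to\infty$, we may replace $y^n$ by $\hy$ on the left. Since
$d^k\to0$ and $e^k\to0$ by \eqref{limits} and \eqref{test}, it follows that
\[
  q^k:=\tau_kK^*(\hy-y^k)-d^k\to0.
\]
By \eqref{incl}, $q^k$ is a subgradient of $\tau_kP$ at $x^k$. As $P(\hx)=0$
and $(x^k)$ is bounded, $\tau_kP(x^k)\le\lr{q^k,x^k-\hx}\to0$. Finally,
$\theta_k\le\sqrt{1+\theta_{k-1}}$ gives $\theta_k\le2$ by induction, so
$0\le b_{k+1}\le6\tau_kP(x^k)\to0$.
\end{proof}

\section{Conclusion}

The linesearch of PDAL certifies that the value of the dual subproblem does
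not exceed the value of the next primal one. From this inequality we obtained
the convergence theorem of Malitsky and Pock and their ergodic rate, using
only three textbook facts about convex functions. The same analysis shows that
the iterates converge with no continuity assumption on $g$ and no upper bound
on the steps.

\end{document}
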